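\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Noise Calibration\\ for Counterfactual Sequential Unlearning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Counterfactual sequential unlearning asks that the model released after a deletion be hard to
tell from the one the same pipeline would have produced without ever seeing the deleted group.
Benarroch, Atif and Capp\'e showed that noisy gradient fine-tuning meets this requirement with an
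explicit noise scale that stays bounded as requests accumulate. Their proof builds an
interpolated process and analyzes it with the composition calculus of trade-off functions.
We prove the same theorem, with the same constants and the same Gaussian differential privacy
level, using neither. The argument is a backward induction on an inequality between two fixed
starting points, in which each step translates one Gaussian vector by a constant.
No result from differential privacy is used.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A deployed model may have to forget one group of records after another, and a certificate for
each deletion needs a reference to compare the release with. The usual reference is a model
retrained on the remaining data \cite{ginart2019}. Benarroch, Atif and Capp\'e
\cite{benarroch2026} use instead a rerun of the whole pipeline in which only the current group is
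missing from the start. Their algorithm, CoSU, answers each request with a fixed number of noisy
gradient steps. Their main theorem \cite[Theorem~1]{benarroch2026} says how much fresh noise
suffices once the noise of earlier requests is taken into account.

The proof in \cite{benarroch2026} follows the shifted interpolation of Bok, Su and Altschuler
\cite{bok2024} and runs forward in time. A third process is steered from one trajectory to the
other, by shifts that are random because they depend on the past. Each step is handled by
conditioning, by a bound for Gaussian mixtures, and by the composition theorem for trade-off
functions. The resulting tensor product is then evaluated and converted into an
$(\eps,\delta)$ guarantee.

We show that all of this can be avoided by going backward in time. Fix an event, and let
$V_k(y)$ and $V'_k(y)$ be the probabilities that the actual and the counterfactual runs end in it
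when restarted from $y$ at time $k$. We prove that
\[
V_k(y)-e^{\eps}V'_k(y')\le\psi_\mu(\eps)\qquad\text{for every real }\eps,
\]
provided that $y$ and $y'$ are close enough and that the budget $\mu$ covers the steps after $k$.
Here $\psi_\mu$ is the privacy profile of a Gaussian shift of size $\mu$. Since $y$ and $y'$ are
fixed, the shift needed at the next step is a \emph{constant} vector. Translating the noise by
this vector subtracts a Gaussian variable from $\eps$, and the induction closes because
independent Gaussian variables add. At $k=0$ the inequality is already an $(\eps,\delta)$
guarantee.

It remains to choose the sizes of the shifts. Here we keep the choice of \cite{benarroch2026},
which is forced when the cap in their calibration is inactive, and their observation that it
need only be checked at the ends of the episodes. Their case analysis for the noise variance and
their derivative computation for its uniform bound are both replaced by one inequality.
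The complete proof is in Appendices~\ref{app:preliminaries} and~\ref{app:calibration}.

\section{Related Work}
\label{sec:related-work}

\paragraph{Privacy amplification by iteration}
Feldman et al.~\cite{feldman2018} introduced the bookkeeping used here, in which a deterministic
radius grows with the discrepancy between two iterations and shrinks when noise absorbs a shift.
Shifts proportional to the noise variances appear in \cite{feldman2020}. These works bound
R\'enyi divergences. Bok et al.~\cite{bok2024} obtain guarantees in Gaussian differential privacy
(GDP) \cite{dong2022}, and \cite[Theorem~3]{benarroch2026} extends their bound to varying noise
scales. Our Lemma~\ref{lem:backward} is an equivalent form of that extension, and our
contribution is its proof.

\paragraph{Couplings and Harnack inequalities}
Steering one process onto another and paying by a change of measure goes back to Arnaudon,
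Thalmaier and Wang \cite{arnaudon2006}. Altschuler and Chewi \cite{altschuler2023} develop a
discrete-time version for R\'enyi divergences, together with its dual form in terms of Harnack
inequalities. Our induction hypothesis is a two-point inequality of this dual kind.
The closest alternative to shifted interpolation that we know is due to Daeijavad and Asoodeh
\cite{daeijavad2026}, who bound the hockey-stick divergence between two Langevin chains by the
same Gaussian profile. They build an auxiliary trajectory, pass to the laws of the noise paths by
data processing, and apply the fully adaptive composition theorem. Our induction has none of these
three stages.

\paragraph{Fully adaptive composition}
That composition theorem is due to Smith and Thakurta \cite{smith2022} and to Koskela, Tobaben and
Honkela \cite{koskela2023}. The Gaussian profile \cite{balle2018}, evaluated at the unspent budget
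and at a level shifted by the privacy loss, is the supermartingale in the proof of
\cite[Theorem~11]{koskela2023}. We use the same function, but as a pointwise bound on
$V_k(y)-e^\eps V'_k(y')$, so that no likelihood ratio between paths has to be formed.

\section{Counterfactual Sequential Unlearning}
\label{sec:definition}

This section and the next recall the setting of \cite{benarroch2026}.

\subsection{Notation}

Models are vectors of $\R^p$, a \emph{test} is a measurable map $\phi:\R^p\to[0,1]$, and $\Phi$ is
the standard normal distribution function. We write $X\simeq_{\eps,\delta}X'$ if
$\Pr(X\in S)\le e^\eps\Pr(X'\in S)+\delta$ for every measurable set $S$, and likewise with $X$ and
$X'$ exchanged. The pair $(X,X')$ is \emph{$\mu$-GDP} if, for every test $\phi$ and every $t\in\R$,
\[
\E\phi(X')\le\Phi(t)\quad\Longrightarrow\quad\E\phi(X)\le\Phi(t+\mu),
\]
and likewise with $X$ and $X'$ exchanged. This is the trade-off definition of \cite{dong2022}, with
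the type~I error written as $\Phi(t)$.

\subsection{Counterfactual reference}

Request $r\ge1$ removes a group $G_r$ of $g_r$ records from a dataset $D$, at a privacy level
$\eps_r>0$, $\delta_r\in(0,1)$. The groups are disjoint, and we set $D_0:=D$ and
$D_r:=D_{r-1}\setminus G_r$. Up to request $r$, the \emph{actual run} trains on $D_0$ and then
updates the model on $D_1,\ldots,D_r$ in turn. The \emph{counterfactual run} applies the same
procedures, with the same parameters, to $D_0\setminus G_r,\ldots,D_r\setminus G_r$. The last
dataset is $D_r$ in both runs.

\begin{definition}[Counterfactual sequential unlearning \cite{benarroch2026}]
\label{def:counterfactual}
The $(\eps_r,\delta_r)$-counterfactual guarantee holds at request $r$ if the final models $X$ and
$X'$ of the two runs satisfy $X\simeq_{\eps_r,\delta_r}X'$, whatever $D$ and $G_1,\ldots,G_r$.
\end{definition}

Assumptions~1--5 of \cite{benarroch2026} (public maps, non-adaptive and independent requests, no
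hidden state, a single release) describe when this is the right comparison. They enter the proof
only in that the requests are fixed and the two runs share their noise scales. The scales below
depend on public quantities alone, as these assumptions require.

\section{The CoSU Algorithm}
\label{sec:method}

For $D'\subseteq D$, let $f_{D'}:=\sum_{d\in D'}\ell(\cdot,d)+\Omega_\lambda$, where
$\Omega_\lambda$ is a fixed regularizer, and let $f_r:=f_{D_r}$.

\begin{assumption}[Smooth strongly convex objectives]
\label{ass:contraction}
The losses $\ell(\cdot,d)$ are convex and differentiable, with gradients of norm at most $M$, and
all the objectives $f_{D'}$ are $m$-strongly convex and $L$-smooth. The constants $M,m,L$ are
public. For $\eta:=1/L$, the maps $\theta\mapsto\theta-\eta\nabla f_{D'}(\theta)$ are then
$c$-Lipschitz, where $c:=1-\eta m\in[0,1)$.
\end{assumption}

Fix $T,K\ge1$ and let $N_q:=T+qK$. \emph{Phase} $0$ is training, made of the steps $1\le k\le N_0$.
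Phase $q\ge1$ is the episode that answers request $q$, made of the steps $N_{q-1}<k\le N_q$.
From a data-independent point $\theta_0=\theta_{\mathrm{init}}$, CoSU iterates
\[
\theta_k=\theta_{k-1}-\eta\nabla f_q(\theta_{k-1})+\sqrt{2\eta}\,\sigma_qZ_k
\qquad\text{for $k$ in phase $q$},
\]
with independent $Z_k\sim\mathcal N(0,I_p)$, and releases $\theta_{N_q}$ at the end of phase $q$.
The training noise $\sigma_0\ge0$ is arbitrary. The counterfactual iterates
$\theta_k^{\langle r\rangle}$ of request $r$ obey the same recursion with $f_{D_q\setminus G_r}$ in
place of $f_q$.

\section{Theoretical Guarantees}
\label{sec:theory}

We keep the notation of \cite{benarroch2026}. The level of request $r$ is
\begin{equation}
\label{eq:level}
\bar\mu_r:=\sqrt{2\log(1/\delta_r)+2\eps_r}-\sqrt{2\log(1/\delta_r)} .
\end{equation}
With $S_2(k):=\sum_{j=0}^{k-1}c^{2j}$, $I_q:=\eta M(1-c^{N_q})/(1-c)$ and
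$W_0:=2\eta\sigma_0^2S_2(T)$, define for $r\ge1$
\[
b_r:=g_rc^KI_{r-1},\qquad P_r:=c^{2K}W_{r-1},\qquad Q_r:=2\eta\sigma_r^2S_2(K),\qquad
W_r:=P_r+Q_r .
\]
Thus $b_r$ is the gap to be hidden, while $P_r$ and $Q_r$ measure the past and the fresh noise.
The share of the gap assigned to the past noise is
\begin{equation}
\label{eq:share}
x_r:=\min\Bigl\{\frac{\bar\mu_r^2P_r}{b_r},\ \bar x_r\Bigr\},\qquad\text{with the cap}\qquad
\bar x_r:=P_r\min_{0\le q<r,\ W_q>0}\frac{g_rI_q}{c^{K(r-q)}W_q}.
\end{equation}
We set $x_r:=0$ if $P_r=0$ or $b_r=0$, and read $0/0$ as $0$ throughout.

\begin{theorem}[Noise calibration for CoSU {\cite[Theorem~1]{benarroch2026}}]
\label{thm:calibration}
Under Assumption~\ref{ass:contraction}, the noise variances
\begin{equation}
\label{eq:calibration}
\sigma_r^2:=\frac{(b_r-x_r)^2}{2\eta S_2(K)\,\bigl(\bar\mu_r^2-x_r^2/P_r\bigr)}
\qquad(\sigma_r:=0\text{ if }x_r=b_r)
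\end{equation}
are well defined and give CoSU the $(\eps_r,\delta_r)$-counterfactual guarantee at every request
$r\ge1$. Moreover, the pair $(\theta_{N_r},\theta_{N_r}^{\langle r\rangle})$ is $\bar\mu_r$-GDP,
and this remains true when~\eqref{eq:level} is replaced by arbitrary public levels $\bar\mu_r>0$.
\end{theorem}

The last sentence is the stronger form that \cite{benarroch2026} establishes in its proof and uses
in its experiments. The two long-run guarantees of that paper follow from the calibration.

\begin{corollary}[Uniformly bounded noise {\cite[Corollary~1(a)]{benarroch2026}}]
\label{cor:noise}
Let $h_r:=g_r/\bar\mu_r$. For every $r\ge1$, we have $Q_r\le h_r^2c^{2K}M^2/m^2$, that is,
\[
\sigma_r^2\le\frac{h_r^2}{1-c^{2K}}\cdot\frac{\eta M^2c^{2K}}{2}\cdot\frac{1+c}{1-c}.
\]
\end{corollary}

\begin{theorem}[Utility guarantee for CoSU {\cite[Theorem~2]{benarroch2026}}]
\label{thm:utility}
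Let $\theta_r^\star$ be the minimizer of $f_r$, and let
$\mathcal E_0:=\frac L2\bigl(c^{2T}\|\theta_{\mathrm{init}}-\theta_0^\star\|^2+pW_0\bigr)$.
With the noise~\eqref{eq:calibration}, for every $r$,
\[
\E\bigl[f_r(\theta_{N_r})-f_r(\theta_r^\star)\bigr]\le c^{Kr}\mathcal E_0
+\frac{LM^2c^{2K}}{2m^2}\sum_{q=1}^rc^{K(r-q)}\Bigl(\frac{g_q^2}{1-c^K}+p\,h_q^2\Bigr).
\]
\end{theorem}

Appendix~\ref{app:calibration} proves Theorem~\ref{thm:calibration} and Corollary~\ref{cor:noise}
from the three Gaussian facts of Appendix~\ref{app:preliminaries}. For completeness,
Appendix~\ref{app:utility} derives Theorem~\ref{thm:utility} by the argument of
\cite{benarroch2026}.

\section{Conclusion}

The certificate of CoSU can be proved with one change of variables per step and one partial sum
per episode. Conditioning on the first remaining step, rather than on the last completed one,
makes each shift deterministic. This removes the interpolated process, the conditional laws and
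the calculus of trade-off functions, at no cost in the guarantee.

\begin{thebibliography}{99}

\bibitem{ginart2019}
A.~Ginart, M.~Guan, G.~Valiant, and J.~Zou.
Making AI forget you: Data deletion in machine learning.
In \emph{NeurIPS}, 2019.

\bibitem{benarroch2026}
H.~Benarroch, J.~Atif, and O.~Capp\'e.
Counterfactual certification for sequential unlearning with long-run performance guarantees.
arXiv:2610.17993, 2026.

\bibitem{bok2024}
J.~Bok, W.~Su, and J.~M. Altschuler.
Shifted interpolation for differential privacy.
In \emph{ICML}, 2024. arXiv:2403.00278.

\bibitem{feldman2018}
V.~Feldman, I.~Mironov, K.~Talwar, and A.~Thakurta.
Privacy amplification by iteration.
In \emph{FOCS}, pages 521--532, 2018.

\bibitem{feldman2020}
V.~Feldman, T.~Koren, and K.~Talwar.
Private stochastic convex optimization: Optimal rates in linear time.
In \emph{STOC}, 2020. arXiv:2005.04763.

\bibitem{dong2022}
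J.~Dong, A.~Roth, and W.~J. Su.
Gaussian differential privacy.
\emph{Journal of the Royal Statistical Society, Series B}, 84(1):3--37, 2022.

\bibitem{arnaudon2006}
M.~Arnaudon, A.~Thalmaier, and F.-Y. Wang.
Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below.
\emph{Bulletin des Sciences Math\'ematiques}, 130(3):223--233, 2006.

\bibitem{altschuler2023}
J.~M. Altschuler and S.~Chewi.
Shifted composition I: Harnack and reverse transport inequalities.
arXiv:2311.14520, 2023.

\bibitem{daeijavad2026}
A.~Daeijavad and S.~Asoodeh.
Exponentially sharp mixing bounds for non-convex projected Langevin Monte Carlo.
arXiv:2612.19641, 2026.

\bibitem{smith2022}
A.~Smith and A.~Thakurta.
Fully adaptive composition for Gaussian differential privacy.
arXiv:2210.17520, 2022.

\bibitem{koskela2023}
A.~Koskela, M.~Tobaben, and A.~Honkela.
Individual privacy accounting with Gaussian differential privacy.
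In \emph{ICLR}, 2023. arXiv:2209.15596.

\bibitem{balle2018}
B.~Balle and Y.-X. Wang.
Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal
denoising.
In \emph{ICML}, pages 394--403, 2018.

\end{thebibliography}

\appendix

\section{Gaussian preliminaries}
\label{app:preliminaries}

For $\mu\ge0$ and $\eps\in\R$, let $\Lambda_\mu\sim\mathcal N(\mu^2/2,\mu^2)$ and
\[
\psi_\mu(\eps):=\E\bigl(1-e^{\eps-\Lambda_\mu}\bigr)_+ .
\]
\begin{itemize}
\item[(G1)] \emph{Translation.} Let $Z\sim\mathcal N(0,I_p)$, let $u\in\R^p$ be fixed, and put
$\Lambda:=\langle u,Z\rangle+\|u\|^2/2$, which has the law of $\Lambda_{\|u\|}$. Substituting
$z+u$ for $z$ in the Gaussian integral gives $\E\,w(Z)=\E[e^{-\Lambda}w(Z+u)]$ for every bounded
measurable $w$.
\item[(G2)] \emph{Sums.} If $a^2+\nu^2=\mu^2$, then $\E\,\psi_\nu(\eps-\Lambda_a)=\psi_\mu(\eps)$,
because the sum of independent copies of $\Lambda_a$ and $\Lambda_\nu$ has the law of $\Lambda_\mu$.
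\item[(G3)] \emph{Bounds.} $(1-e^\eps)_+\le\psi_\mu(\eps)\le\Pr(\Lambda_\mu>\eps)$. The first
inequality is Jensen's, since $\E e^{-\Lambda_\mu}=1$. The second holds because the integrand is at
most $1$ and vanishes when $\Lambda_\mu\le\eps$.
\end{itemize}

\section{Proofs of Theorem~\ref{thm:calibration} and Corollary~\ref{cor:noise}}
\label{app:calibration}

\subsection{Backward induction}

\begin{lemma}[Last-iterate bound]
\label{lem:backward}
Let $X_k=\varphi_k(X_{k-1})+\tau_kZ_k$ and $X'_k=\varphi'_k(X'_{k-1})+\tau_kZ_k$, $1\le k\le N$,
start from the same point, where the $Z_k\sim\mathcal N(0,I_p)$ are independent, $\tau_k\ge0$, and
the maps are measurable with
\begin{equation}
\label{eq:maps}
\|\varphi_k(y)-\varphi'_k(y')\|\le c\,\|y-y'\|+s_k\qquad\text{for all }y,y'.
\end{equation}
Let $\mu_1,\ldots,\mu_N,\bar\mu\ge0$ satisfy $\sum_k\mu_k^2\le\bar\mu^2$, and suppose that the radii
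\[
z_0:=0,\qquad z_k:=cz_{k-1}+s_k-\tau_k\mu_k
\]
are nonnegative, with $z_N=0$. Then, for every test $\phi$ and every $\eps\in\R$,
\begin{equation}
\label{eq:profile}
\E\phi(X_N)\le e^\eps\,\E\phi(X'_N)+\psi_{\bar\mu}(\eps),
\end{equation}
and likewise with $X_N$ and $X'_N$ exchanged.
\end{lemma}

\begin{proof}
Let $V_N:=\phi$ and $V_{k-1}(y):=\E V_k(\varphi_k(y)+\tau_kZ)$, so that $V_0(X_0)=\E\phi(X_N)$.
Define $V'_k$ in the same way from the maps $\varphi'_k$. We show, for $k=N,\ldots,0$, that
\begin{equation}
\label{eq:induction}
V_k(y)-e^\eps V'_k(y')\le\psi_\mu(\eps)
\qquad\text{whenever}\quad\|y-y'\|\le z_k,\quad\mu^2\ge\sum_{j>k}\mu_j^2,\quad\eps\in\R .
\end{equation}
For $k=N$ we have $y=y'$, so the left-hand side is at most $(1-e^\eps)_+$ and (G3) applies.

Assume~\eqref{eq:induction} at $k$, and fix $y,y',\mu,\eps$ satisfying its conditions at $k-1$.
By~\eqref{eq:maps}, the vector $\varphi_k(y)-\varphi'_k(y')$ has norm at most $z_k+\tau_k\mu_k$, so
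it lies within $z_k$ of $\tau_ku$ for some fixed vector $u$ with $\|u\|\le\mu_k$. The points
\[
Y:=\varphi_k(y)+\tau_kZ,\qquad Y':=\varphi'_k(y')+\tau_k(Z+u)
\]
are then within $z_k$ of each other for every value of $Z$, and
$\nu^2:=\mu^2-\|u\|^2\ge\sum_{j>k}\mu_j^2$. By (G1), the induction hypothesis at level
$\eps-\Lambda$, and (G2),
\[
V_{k-1}(y)-e^\eps V'_{k-1}(y')
=\E\bigl[V_k(Y)-e^{\eps-\Lambda}V'_k(Y')\bigr]
\le\E\,\psi_\nu(\eps-\Lambda)
=\psi_\mu(\eps).
\]
This proves~\eqref{eq:induction}, and $k=0$ gives~\eqref{eq:profile}. The hypotheses are symmetric
in the two runs.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:calibration}}

Fix $r$, with $\sigma_0,\ldots,\sigma_{r-1}$ already defined, and drop the index $r$ from
$N,b,x,P,Q,\bar\mu$. If $b=0$, then $g_rM=0$ or $c=0$. The two runs then either have the same maps
or end with the same constant map, so their releases have the same law. From now on $b>0$, and
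hence $c>0$.

\paragraph{Budget}
If $P>0$, the term $q=r-1$ of the cap in~\eqref{eq:share} equals $b$. So $0\le x\le b$ and
$xb\le\bar\mu^2P$ in all cases, whence
\begin{equation}
\label{eq:slack}
\bar\mu^2-x^2/P\ \ge\ \bar\mu^2\,(b-x)/b\ \ge\ 0 .
\end{equation}
Therefore~\eqref{eq:calibration} is well defined, $Q=0$ only if $x=b$, and
$x^2/P+(b-x)^2/Q\le\bar\mu^2$.

\paragraph{Radii}
We apply Lemma~\ref{lem:backward} to $X_k=\theta_k$ and $X'_k=\theta_k^{\langle r\rangle}$, with
$\tau_k=\sqrt{2\eta}\,\sigma_q$ in phase $q$. The two objectives differ by $g_r$ losses before phase
$r$ and agree in phase $r$. Hence~\eqref{eq:maps} holds with $s_k=\eta Mg_r$ before phase $r$ and
$s_k=0$ in phase $r$. Summing geometric series gives, for $0\le q<r$,
\[
\sum_{k\le N_q}c^{N-k}s_k=c^{K(r-q)}g_rI_q,\qquad
\sum_{k\le N_q}c^{2(N-k)}\tau_k^2=c^{2K(r-q)}W_q,\qquad
\sum_{k>N_{r-1}}c^{2(N-k)}\tau_k^2=Q .
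\]
For $q=r-1$, the first two sums are $b$ and $P$. As in \cite{benarroch2026}, take
$\mu_k:=\beta_kc^{N-k}\tau_k$, where $\beta_k:=x/P$ before phase $r$ and $\beta_k:=(b-x)/Q$ in phase
$r$. Then $\sum_k\mu_k^2=x^2/P+(b-x)^2/Q\le\bar\mu^2$, and
\[
F_k:=c^{N-k}z_k=\sum_{j\le k}c^{N-j}\bigl(s_j-\beta_j\tau_j^2c^{N-j}\bigr).
\]
We have $F_0=0$, $F_N=b-x-(b-x)=0$ and, by~\eqref{eq:share},
\[
F_{N_q}=c^{K(r-q)}\Bigl(g_rI_q-\frac xP\,c^{K(r-q)}W_q\Bigr)\ge0\qquad(0\le q<r).
\]
Within a phase, $s_j-\beta_j\tau_j^2c^{N-j}$ is nonincreasing in $j$, so $F$ cannot rise after it
has fallen and is smallest at one of the two ends. Thus $z_k\ge0$ for all $k$ and $z_N=0$,
and~\eqref{eq:profile} holds in both orders.

\paragraph{Certificate}
The level~\eqref{eq:level} satisfies $\eps_r=\bar\mu^2/2+a\bar\mu$ with
$a:=\sqrt{2\log(1/\delta_r)}$. By (G3),
\[
\psi_{\bar\mu}(\eps_r)\le\Phi(-a)\le e^{-a^2/2}=\delta_r,
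\]
so~\eqref{eq:profile} with $\phi=\mathbf 1_S$ gives
$\theta_N\simeq_{\eps_r,\delta_r}\theta_N^{\langle r\rangle}$.

For the GDP statement, note that~\eqref{eq:profile} was obtained for arbitrary positive levels.
Given $t\in\R$, take $\eps:=-\bar\mu t-\bar\mu^2/2$. By (G1) in dimension one,
\[
\psi_{\bar\mu}(\eps)
=\Pr(\Lambda_{\bar\mu}>\eps)
-e^\eps\,\E\bigl[e^{-\Lambda_{\bar\mu}}\mathbf 1_{\{\Lambda_{\bar\mu}>\eps\}}\bigr]
=\Phi(t+\bar\mu)-e^\eps\Phi(t).
\]
Hence $\E\phi(X'_N)\le\Phi(t)$ implies $\E\phi(X_N)\le\Phi(t+\bar\mu)$ by~\eqref{eq:profile}, and
likewise in the other order.\hfill$\square$

\medskip
When $x=\bar\mu^2P/b$, no other choice of the $\mu_k$ is possible. Indeed, the first inequality
in~\eqref{eq:slack} is then an equality, which gives $P+Q=b^2/\bar\mu^2$. The condition $z_N=0$
reads $\sum_kc^{N-k}\tau_k\mu_k=b=\bar\mu\sqrt{P+Q}$, and this forces equality in the
Cauchy--Schwarz inequality.

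\subsection{Proof of Corollary~\ref{cor:noise}}

If $x_r=b_r$, then $Q_r=0$. Otherwise~\eqref{eq:calibration} and~\eqref{eq:slack} give
$Q_r\le b_r(b_r-x_r)/\bar\mu_r^2\le b_r^2/\bar\mu_r^2$. Since $1-c=\eta m$, we have
$b_r\le g_rc^KM/m$, which proves the bound on $Q_r$. Dividing by
$2\eta S_2(K)=2\eta(1-c^{2K})/(1-c^2)$ gives the bound on $\sigma_r^2$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:utility}}
\label{app:utility}

Let $\Delta_r:=\E\|\theta_{N_r}-\theta_r^\star\|^2$. The gradient map of phase $r$ is $c$-Lipschitz
and fixes $\theta_r^\star$, and the noise is centered and independent of the past. Each step of that
phase therefore satisfies
$\E\|\theta_k-\theta_r^\star\|^2\le c^2\,\E\|\theta_{k-1}-\theta_r^\star\|^2+2\eta p\sigma_r^2$.
This gives $\frac L2\Delta_0\le\mathcal E_0$ and, for $r\ge1$,
\[
\Delta_r\le c^{2K}\,\E\|\theta_{N_{r-1}}-\theta_r^\star\|^2+pQ_r .
\]
By strong convexity,
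\[
m\|\theta_{r-1}^\star-\theta_r^\star\|\le\|\nabla f_r(\theta_{r-1}^\star)\|
=\Bigl\|\sum_{d\in G_r}\nabla\ell(\theta_{r-1}^\star,d)\Bigr\|\le g_rM .
\]
Convexity of the squared norm gives $c^{2K}\|v+w\|^2\le c^K\|v\|^2+c^{2K}\|w\|^2/(1-c^K)$. Taking
$v=\theta_{N_{r-1}}-\theta_{r-1}^\star$ and $w=\theta_{r-1}^\star-\theta_r^\star$, and using
Corollary~\ref{cor:noise}, we obtain
\[
\Delta_r\le c^K\Delta_{r-1}+\frac{M^2c^{2K}}{m^2}\Bigl(\frac{g_r^2}{1-c^K}+p\,h_r^2\Bigr).
\]
The theorem follows by iterating this inequality, since $L$-smoothness bounds the expected excess
risk by $\frac L2\Delta_r$.\hfill$\square$

\end{document}
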